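# A short proof of the convergence interval and optimal parameter of the PBS iteration for the indefinite least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh determined the convergence interval and the optimal parameter of the parameterized block-splitting (PBS) iteration for the indefinite least squares problem, assuming that the problem has a unique solution and that the parameter is positive. Under the same assumptions, we derive both results from one identity satisfied by the spectral radius of the iteration matrix. The proof is self-contained. It needs no stability criterion, formula for the roots, discriminant, derivative or figure.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ with $m\ge n$ and $b\in\mathbb R^m$, the indefinite least squares (ILS) problem is

$$
\min_{x\in\mathbb R^n}(b-Ax)^TJ(b-Ax),\qquad J=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},\qquad p+q=m. \tag{1}
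$$

It arises in total least squares and in $H^\infty$ smoothing [2]. Partition $A=(A_1;A_2)$ and $b=(b_1;b_2)$ conformally with $J$. Problem (1) has a unique solution exactly when

$$
A^TJA=A_1^TA_1-A_2^TA_2\quad\text{is symmetric positive definite (SPD)}. \tag{2}
$$

We assume (2) throughout. In particular, $P=A_1^TA_1$ is SPD.

Chandrasekaran et al. [2] gave a direct method for (1). For large problems, Liu and Liu [6] studied block SOR methods, Song [10] the USSOR method, and Xin and Meng [11] block-splitting preconditioners. Salkuyeh [9] worked with the following form of the normal equations $A^TJAx=A^TJb$:

$$
\mathcal A\mathbf x\equiv
\begin{pmatrix}P&0&I\\A_2&I&0\\0&-A_2^T&I\end{pmatrix}
\begin{pmatrix}x\\ \delta_2\\ \hat\delta_1\end{pmatrix}
=\begin{pmatrix}A_1^Tb_1\\b_2\\0\end{pmatrix}\equiv\mathbf b, \tag{3}
$$

where $(\delta_1;\delta_2)=b-Ax$ and $\hat\delta_1=A_1^T\delta_1$. He introduced the PBS iteration for (3), with a parameter $\alpha>0$. His main results, Theorems 1 and 2 below, give its convergence interval and its optimal parameter. Two-parameter and matrix-weighted block splittings are the subject of Hashemi Sababe [4], whose text we have not consulted.

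In [9], the eigenvalue problem is reduced to a family of quadratic equations. The convergence interval is then obtained from a quoted stability criterion. The optimal parameter is obtained by a separate argument, based on the discriminant and a figure, for one member of the family at a time.

The same quadratics occur in Nesterov's acceleration with constant momentum $\alpha-1$, and the optimal value is known in that setting. De Sterck and He [3, Lemma 3.1] found it by solving the quadratic, differentiating the dominant root and comparing different members of the family. Hong and Yavneh [5] gave a formula for stationary iterations with real spectrum. Arjevani [1, Lemma 2] bounded the largest root modulus from below using the value of the polynomial at $1$.

The closest argument to ours is that of Mohammadi et al. [7, Lemmas 1–3]. They rescale the Jury stability criterion to characterize the quadratics whose roots lie in a prescribed disc. They then use the fact that the resulting inequalities are affine in the eigenvalue to reduce to the extreme eigenvalues. Our two inequalities are among theirs, and we use the same affine dependence.

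Our simplification is to take as the radius of the disc the unknown spectral radius $\rho$ itself. For this radius the inequalities are immediate and one of them is an equality, so no criterion has to be proved or quoted. The outcome is the identity

$$
\rho^2=\mu_{\max}\max\{\alpha-1,\ \alpha\rho+1-\alpha\},
$$

where $\mu_{\max}$ is the largest eigenvalue of $Q=P^{-1}A_2^TA_2$. It accounts for the whole spectrum at once, and each theorem follows from it in a few lines.

We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_2$ for the Euclidean norm and $x^*$ for the conjugate transpose. A semicolon stacks blocks vertically.

Section 2 contains the proof of the two theorems. Section 3 records what the same computation gives for the preconditioner. Section 4 gives an example, and Section 5 concludes.

## 2 The PBS iteration method

For $\alpha>0$, the PBS splitting of [9] is $\mathcal A=\mathcal M_\alpha-\mathcal N_\alpha$, where

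$$
\mathcal M_\alpha=\begin{pmatrix}P&0&0\\ \alpha A_2&I&0\\0&-A_2^T&I\end{pmatrix},\qquad
\mathcal N_\alpha=\begin{pmatrix}0&0&-I\\(\alpha-1)A_2&0&0\\0&0&0\end{pmatrix}.
$$

The matrix $\mathcal M_\alpha$ is block triangular with nonsingular diagonal blocks, and the iteration is

$$
\mathbf x^{(k+1)}=\mathcal G_\alpha\mathbf x^{(k)}+\mathcal M_\alpha^{-1}\mathbf b,\qquad
\mathcal G_\alpha=\mathcal M_\alpha^{-1}\mathcal N_\alpha. \tag{4}
$$

By the basic theorem on stationary methods [8], it converges to the solution of (3) from every initial vector if and only if $\rho(\mathcal G_\alpha)<1$. We abbreviate $\rho=\rho(\mathcal G_\alpha)$.

The first lemma is the elimination step of [9], carried out in both directions.

**Lemma 1.** *Assume (2) and let $\alpha>0$. Then $\sigma(Q)\subset[0,1)$, and $\rho$ is the largest modulus of a root of the polynomials*

$$
\varphi_\mu(t)=t^2-\alpha\mu t+(\alpha-1)\mu,\qquad \mu\in\sigma(Q).
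$$

*Proof.* If $Qx=\mu x$ with $x\neq0$, multiplying by $x^*P$ gives $\mu=\|A_2x\|_2^2/\|A_1x\|_2^2$. This lies in $[0,1)$ by (2).

For $\lambda\ne0$ and $\mathbf w=(x;y;z)$, the equation $\mathcal N_\alpha\mathbf w=\lambda\mathcal M_\alpha\mathbf w$ reads

$$
-z=\lambda Px,\qquad \lambda y=-(\alpha\lambda+1-\alpha)A_2x,\qquad z=A_2^Ty. \tag{5}
$$

The last two equations determine $y$ and $z$ linearly from $x$, and the first then becomes

$$
\big(\lambda^2I-(\alpha\lambda+1-\alpha)Q\big)x=0.
$$

The eigenvalues of this matrix are the numbers $\varphi_\mu(\lambda)$, $\mu\in\sigma(Q)$. Hence the nonzero eigenvalues of $\mathcal G_\alpha$ are exactly the nonzero roots of the $\varphi_\mu$. ∎

**Lemma 2.** *Assume (2) and let $\alpha>0$. Then*

$$
\rho^2=\mu_{\max}\max\{\alpha-1,\ \alpha\rho+1-\alpha\}. \tag{6}
$$

*Proof.* Let $\mu\in\sigma(Q)$. The product of the roots of $\varphi_\mu$ is at most $\rho^2$. Also $\varphi_\mu(\rho)\ge0$, because $\varphi_\mu$ is monic and has no real root larger than $\rho$. These two facts say that

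$$
\mu(\alpha-1)\le\rho^2,\qquad \mu(\alpha\rho+1-\alpha)\le\rho^2. \tag{7}
$$

Now choose $\mu$ so that $\varphi_\mu$ has a root of modulus $\rho$. If the roots are not real, their product is $\rho^2$. If they are real, their sum $\alpha\mu$ is nonnegative, so the larger one is $\rho$. In either case, one of the inequalities (7) is an equality.

Thus $\rho^2=\max_{\mu\in\sigma(Q)}\mu h$, where $h=\max\{\alpha-1,\alpha\rho+1-\alpha\}$. The two entries of $h$ add up to $\alpha\rho\ge0$, so $h\ge0$ and the maximum is attained at $\mu_{\max}$. ∎

Put

$$
s=\sqrt{1-\mu_{\max}}\in(0,1],\qquad c=(\alpha-1)\mu_{\max},\qquad \varphi=\varphi_{\mu_{\max}}.
$$

Since $\alpha\mu_{\max}=1-s^2+c$, we have

$$
\varphi(t)=s^2t+(t-1)(t-c). \tag{8}
$$

In this notation, (6) says that

$$
\rho^2\ge c\quad\text{and}\quad\varphi(\rho)\ge0,\quad\text{with equality in at least one.} \tag{9}
$$

**Theorem 1** ([9, Theorem 1]). *Assume (2) and let $\alpha>0$. The PBS iteration converges for every initial vector if and only if*

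$$
\alpha<1+\frac1{\mu_{\max}},
$$

*where $1/0=\infty$.*

*Proof.* The stated condition is $c<1$. If $\rho<1$, then $c\le\rho^2<1$ by (9). If $c<1\le\rho$, then $\rho^2>c$, and $\varphi(\rho)>0$ by (8). This contradicts (9). ∎

**Theorem 2** ([9, Theorem 2]). *Assume (2). The minimum of $\rho(\mathcal G_\alpha)$ over $\alpha>0$ is attained at*

$$
\alpha_{opt}=\frac{2}{1+\sqrt{1-\mu_{\max}}},\qquad\text{and}\qquad
\rho(\mathcal G_{\alpha_{opt}})=\frac{\mu_{\max}}{1+\sqrt{1-\mu_{\max}}}<1.
$$

*If $\mu_{\max}>0$, the minimizer is unique.*

*Proof.* The claimed values are $\alpha_{opt}=2/(1+s)$ and $\rho=1-s$. If $\mu_{\max}=0$, then $\rho=0$ for every $\alpha$ by (6), and we are done. So let $\mu_{\max}>0$. Then $\rho>0$, since the roots of $\varphi$ have positive sum.

For $\alpha=\alpha_{opt}$ we have $\alpha\mu_{\max}=2(1-s)$ and $c=(1-s)^2$, so $\varphi(t)=\big(t-(1-s)\big)^2$. Either equality in (9) therefore gives $\rho=1-s$.

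Conversely, let $\alpha>0$ be any parameter with $\rho\le1-s$. By (8) and (9),

$$
0\le\varphi(\rho)=s^2\rho-(1-\rho)(\rho-c)\le s^2\rho-(1-\rho)(\rho-\rho^2)=\rho\big(s^2-(1-\rho)^2\big)\le0.
$$

Equality holds throughout. As $0<\rho<1$, this forces $c=\rho^2=(1-s)^2$. Since $c=(\alpha-1)\mu_{\max}$ determines $\alpha$, we get $\alpha=\alpha_{opt}$. ∎

**Remark 1.** Eliminating $\delta_2^{(k)}$ and $\hat\delta_1^{(k)}$ from (4) gives, for $k\ge1$,

$$
x^{(k+1)}=Q\big(x^{(k)}+(\alpha-1)(x^{(k)}-x^{(k-1)})\big)+P^{-1}A^TJb.
$$

This is Nesterov's scheme applied to $x\mapsto Qx+P^{-1}A^TJb$, which explains the agreement with [3, 5]. The proofs above do not use this observation.

## 3 The PBS preconditioner

The preconditioned matrix is $\mathcal M_\alpha^{-1}\mathcal A=\mathcal I-\mathcal G_\alpha$. By Theorem 2, for $\alpha=\alpha_{opt}$ its eigenvalues lie in the closed disc with centre $1$ and radius $1-\sqrt{1-\mu_{\max}}$. For completeness, we also read off from (5) the description of the eigenvectors in [9]. Here the argument is essentially the original one.

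**Theorem 3** ([9, Theorem 3]). *Assume (2) and let $\alpha>0$.*

*(i) Every eigenvector of $\mathcal M_\alpha^{-1}\mathcal A$ for an eigenvalue $\eta\ne1$ has the form $\big((\eta-1)^{-1}P^{-1}A_2^Ty;\ y;\ A_2^Ty\big)$ with $y\neq0$.*

*(ii) The eigenvectors for $\eta=1$ are exactly the nonzero vectors $(x;y;0)$ with $(\alpha-1)A_2x=0$. This last condition is void for $\alpha=1$, and means $A_2x=0$ otherwise.*

*Proof.* For (i), use the first and third equations of (5) with $\lambda=1-\eta$. They give the stated form, and $y=0$ would make the whole vector zero. The vectors in (ii) are the nonzero solutions of $\mathcal N_\alpha\mathbf w=0$. ∎

## 4 A numerical example

The following example can be checked by hand and shows which equality in (9) is active.

**Example 1.** Let $A_1=5I_2$ and $A_2=\operatorname{diag}(4,3)$, so that $\sigma(Q)=\{16/25,\,9/25\}$ and $s=3/5$. The theorems give the convergence interval $(0,41/16)$, the optimal parameter $5/4$ and the optimal factor $2/5$. In the table, $\rho$ is computed exactly from the roots of the two quadratics of Lemma 1.

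| $\alpha$ | $1$ | $\alpha_{opt}=5/4$ | $2$ | $41/16$ |
|---|---|---|---|---|
| $\rho$ | $16/25$ | $2/5$ | $4/5$ | $1$ |
| $\rho^2-c$ | $256/625$ | $0$ | $0$ | $0$ |
| $\varphi(\rho)$ | $0$ | $0$ | $32/125$ | $9/25$ |

At least one of the last two entries vanishes in each column, and both vanish at the optimum.

## 5 Conclusions

For a uniquely solvable ILS problem and a positive parameter, the spectral radius of the PBS iteration satisfies the identity (6). The identity rests only on the sum and product of the roots of a quadratic and on its sign to the right of those roots. Both the convergence interval and the optimal parameter of [9] follow from it, as does the uniqueness of that parameter when $\mu_{\max}>0$.
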